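# A Short Convergence Proof for Matching Pursuit Shrinkage in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short proof of the theorem of Zeng and Malgouyres that Matching Pursuit (MP) shrinkage converges in norm. The setting is theirs: any real Hilbert space, any normed dictionary, any shrinkage function and any fixed selection constant $\alpha\in(0,1]$. We compare two residues with the residue between them whose selected correlation is smallest. This bounds their squared distance by $2+4/\alpha$ times the energy lost between them, and convergence follows at once. The lemma on numerical series behind the classical argument is not needed, and neither is a subsequence or a distinction of cases. The bounds on the coefficients and on the limit residue are also recovered.

**Index Terms—** Dictionary, greedy algorithm, Matching Pursuit, norm convergence, shrinkage.

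## I. INTRODUCTION

Greedy algorithms are a standard way of building a sparse representation of a signal in a redundant dictionary. The best known is the Matching Pursuit of Mallat and Zhang [1], which repeatedly removes from the residue its component along a well correlated atom. Its norm convergence goes back to the work of Jones on projection pursuit [2].

Many variants have been studied since. Temlyakov let the quality of the selected atom vary with the iteration and determined when convergence persists [3], [4]. Novikov recently put this criterion in closed form [5]. Inexact coefficients are treated in [6], [7], and Borodin and Kopecká extended the method of Jones and Temlyakov to projections onto convex sets [8].

Motivated by wavelet denoising, Zeng and Malgouyres [9] proposed to pass each coefficient through a shrinkage function before updating the residue. Their main theorem says that this algorithm always converges [9, Theorem 2]. They then show that its limit is the orthogonal projection of the datum onto the closed span of the dictionary, up to an error controlled by the shrinkage function [9, Theorem 5].

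The convergence proofs in [1]–[3], [8] and [9] share one plan. Two residues are compared with a third, much *later* one, and a separate statement on numerical series guarantees that a suitable later residue exists. With shrinkage, this statement becomes an alternative, and each of its branches needs its own argument.

Here the third residue is taken *between* the two given ones, where it is found by minimizing over a finite set. The result is the inequality
$$\|R^mv-R^nv\|^2\le\Big(2+\frac4\alpha\Big)\big(\|R^mv\|^2-\|R^nv\|^2\big),\qquad m\le n,$$
for the residues $R^nv$ of the algorithm with fixed selection constant $\alpha$. It shortens the proof even for the usual MP.

Several ingredients are borrowed. The energy identity is that of [9]. Expanding a squared distance and bounding the cross term by the selection rule is Jones' idea. An index minimizing the correlation over a finite window already occurs inside the proof of the series lemma [9, Lemma 2], adapted from [1], where it controls only the preceding terms.

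The closest model for the inequality itself is Sakai's proof that quasi-periodic products of orthogonal projections converge [10] (see also [11]). He establishes an estimate of the same form by shortening the interval of indices from one end or the other, according to the size of the steps there. The contribution of the present paper is to use a single minimizing index, on both of its sides, for greedy residues. We are not aware of an earlier statement of the inequality in this setting. None of the cited results is used in our proofs.

Section II recalls the classical argument. Sections III and IV define the shrinkage functions and the algorithm. Section V contains the whole convergence proof. Sections VI and VII treat the coefficients and the limit residue.

## II. PREPARATION

Throughout, $\mathcal H$ is a real Hilbert space and $v\in\mathcal H$. A *normed dictionary* is a nonempty family $\mathcal D=(\psi_i)_{i\in I}$ of unit vectors, called atoms. Its closed linear span is denoted by $V$, and $P_V$, $P_{V^\perp}$ are the orthogonal projections onto $V$ and $V^\perp$. The rest of this section serves only for comparison.

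### A. The classical argument

Let $r_n$ be the $n$-th residue, $M_n$ its correlation with the selected atom, and $s_n$ the coefficient removed (see Section IV). The classical argument starts from
$$\|r_m-r_q\|^2\le\|r_m\|^2-\|r_q\|^2+\frac2\alpha|M_q|\sum_{k=m}^{q-1}|s_k|,\qquad m<q.$$
For MP, where $s_n=M_n$, a lemma on square summable sequences gives
$$\liminf_{q\to\infty}\ |M_q|\sum_{k=0}^{q}|s_k|=0. \tag{1}$$
One then compares $r_m$ and $r_n$ with $r_q$, for $q$ far along a subsequence realizing (1).

With shrinkage, (1) may fail. It is shown in [9] that either (1) holds or $\sum|s_k|<\infty$, and the Cauchy property is checked in each case.

### B. Why an intermediate residue

Step $k$ lowers the energy by at least $|s_k||M_k|$. This pays for the term $|s_k||M_q|$ whenever $|M_q|\le|M_k|$. If $q$ lies between $m$ and $n$, only the steps $m\le k<n$ are involved, and an index $q$ with this property for all of them always exists.

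## III. GENERAL SHRINKAGE FUNCTIONS

The following notions are those of [9].

**Definition 1:** A *shrinkage function* is a nondecreasing map $\theta:\mathbb R\to\mathbb R$ such that $|\theta(t)|\le|t|$ for all $t$.

Such a map vanishes at $0$, so $\theta(t)$ lies between $0$ and $t$. Hence
$$\theta(t)^2\le t\,\theta(t)=|t|\,|\theta(t)|. \tag{2}$$

**Definition 2:** The *exterior threshold* of $\theta$ is
$$\tau^+=\sup\{|t|:\theta(t)=0\}\in[0,\infty].$$
When $\theta\not\equiv0$, its *interior threshold* and its *gap* are
$$\tau^-=\inf_{\theta(t)\ne0}|t|,\qquad \operatorname{gap}(\theta)=\inf_{\theta(t)\neq0}\sqrt{2t\theta(t)-\theta(t)^2}.$$

For the identity, all three quantities vanish. Soft and hard thresholding at level $\tau>0$ both have $\tau^-=\tau^+=\tau$, and their gaps are $0$ and $\tau$ respectively.

## IV. THE MP SHRINKAGE ALGORITHM

Fix $\alpha\in(0,1]$ and a shrinkage function $\theta$. We write $r_n$ for the residue $R^nv$. Starting from $r_0=v$, step $n$ selects an index $\gamma_n\in I$ whose correlation $M_n=\langle r_n,\psi_{\gamma_n}\rangle$ satisfies
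$$|M_n|\ge\alpha\sup_{i\in I}|\langle r_n,\psi_i\rangle|, \tag{3}$$
and then sets
$$s_n=\theta(M_n),\qquad r_{n+1}=r_n-s_n\psi_{\gamma_n}. \tag{4}$$

A *run* is any infinite sequence obeying (3) and (4). When $\alpha=1$, this presupposes that the supremum is attained at each step. The energy of the $n$-th residue is denoted by $E_n=\|r_n\|^2$.

## V. CONVERGENCE, FOR ANY SHRINKAGE FUNCTION

We first record the energy lost in one step.

**Proposition 1:** Every run satisfies, for all $k\ge0$,
$$E_k-E_{k+1}=2s_kM_k-s_k^2\ \ge\ |s_k||M_k|. \tag{5}$$

*Proof:* Expand $\|r_k-s_k\psi_{\gamma_k}\|^2$ and apply (2). ∎

**Theorem 1:** Let $\mathcal D$ be a normed dictionary, $v\in\mathcal H$, $\alpha\in(0,1]$ and $\theta$ a shrinkage function. Every run satisfies
$$\|r_m-r_n\|^2\le\Big(2+\frac4\alpha\Big)(E_m-E_n),\qquad 0\le m\le n. \tag{6}$$
Consequently, $(r_n)$ converges in norm to some $r_\infty$, the series $\sum s_n\psi_{\gamma_n}$ converges in norm, and
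$$v=\sum_{n=0}^{\infty}s_n\psi_{\gamma_n}+r_\infty. \tag{7}$$

*Proof:* Choose $q\in\{m,\dots,n\}$ for which $|M_q|$ is smallest. For $m\le k<n$, we use in turn the rule (3) at step $q$, the choice of $q$, and (5):
$$|\langle r_q,r_k-r_{k+1}\rangle|=|s_k|\,|\langle r_q,\psi_{\gamma_k}\rangle|\le\frac{|s_k||M_q|}{\alpha}\le\frac{|s_k||M_k|}{\alpha}\le\frac{E_k-E_{k+1}}{\alpha}.$$
Let $j\in\{m,n\}$. Summing over the steps between $j$ and $q$ gives $|\langle r_q,r_j-r_q\rangle|\le|E_j-E_q|/\alpha$. Therefore
$$\|r_j-r_q\|^2=E_j-E_q-2\langle r_q,r_j-r_q\rangle\le\Big(1+\frac2\alpha\Big)|E_j-E_q|.$$
Since $E_m\ge E_q\ge E_n$, we obtain
$$\|r_m-r_n\|^2\le2\|r_m-r_q\|^2+2\|r_n-r_q\|^2\le\Big(2+\frac4\alpha\Big)(E_m-E_n).$$

The sequence $(E_n)$ is nonincreasing and nonnegative, so it converges. By (6), $(r_n)$ is a Cauchy sequence. Letting $n\to\infty$ in $\sum_{k<n}s_k\psi_{\gamma_k}=v-r_n$ gives (7). ∎

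This completes the proof of the main theorem of [9].

*Remark 1:* The only property of $s_n$ used above is that it lies between $0$ and $M_n$. The shrinkage function may therefore change at every step.

*Remark 2:* Inequality (6) says more than convergence. For all $n_0<n_1<\cdots$, it gives
$$\sum_{l\ge0}\|r_{n_l}-r_{n_{l+1}}\|^2\le\Big(2+\frac4\alpha\Big)\|v\|^2.$$
Thus at most $(2+4/\alpha)\|v\|^2/\varepsilon^2$ of these displacements have length $\varepsilon$ or more, whatever the dictionary and the shrinkage function.

*Remark 3:* The order $1/\alpha$ of the constant cannot be improved. Take $\mathcal H=\mathbb R^2$, all unit vectors as atoms, $\theta(t)=t$, $\|v\|=1$ and $\alpha=\sin(\pi/N)$ with $N\ge3$. At each step, select the atom at oriented angle $\pi/2+\pi/N$ from the residue. Then (3) holds with equality, and the step rotates the residue by $\pi/N$ and multiplies its norm by $\cos(\pi/N)$. Hence $r_N$ is a negative multiple of $v$, so $\|r_0-r_N\|^2\ge1$, whereas
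$$E_0-E_N=1-(1-\alpha^2)^N\le N\alpha^2\le\pi\alpha.$$
For these values of $\alpha$, any constant valid in (6) is at least $1/(\pi\alpha)$.

## VI. BOUNDS ON $l^1$ REGULARITY AND SPARSITY

For completeness, we derive the coefficient bounds of [9, Theorems 3 and 4]. As in that paper, they come from the energy identity.

**Theorem 2:** Consider a run as in Theorem 1, with $\theta\not\equiv0$.

1) If $\tau^->0$, then
$$\sum_{n=0}^\infty|s_n|\le\frac{\|v\|^2-\|r_\infty\|^2}{\tau^-}.$$

2) If $\operatorname{gap}(\theta)>0$, then at most $N_{\max}=\lfloor\|v\|^2/\operatorname{gap}(\theta)^2\rfloor$ of the coefficients $s_n$ are nonzero.

*Proof:* If $s_n\ne0$, then (5) and Definition 2 show that $E_n-E_{n+1}$ is at least $\tau^-|s_n|$ and at least $\operatorname{gap}(\theta)^2$. Sum over these $n$, and use $\sum_{n\ge0}(E_n-E_{n+1})=\|v\|^2-\|r_\infty\|^2$. ∎

*Remark 4:* If the algorithm stops at its first zero coefficient, as is implicit in the proof of [9, Theorem 4], part 2 gives the form stated there: $s_n=0$ for all $n\ge N_{\max}$. Without such a convention, (3) may allow arbitrarily many idle steps before an active one. This is why part 2 counts the active steps.

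## VII. BOUND ON THE LIMIT RESIDUE

It remains to locate the limit, which is the content of [9, Theorem 5]. The error is measured in the semi-norm
$$\|x\|_{\mathcal D}=\sup_{i\in I}|\langle x,\psi_i\rangle|,$$
which vanishes exactly on $V^\perp$.

**Theorem 3:** Consider a run as in Theorem 1, and let $u=\sum_{n\ge0}s_n\psi_{\gamma_n}$. Then
$$\|u-P_Vv\|_{\mathcal D}=\|r_\infty-P_{V^\perp}v\|_{\mathcal D}\le\frac{\tau^+}{\alpha}.$$
In particular, $u=P_Vv$ when $\tau^+=0$.

*Proof:* By (7), $P_Vv-u=r_\infty-P_{V^\perp}v$, so both semi-norms equal $\|r_\infty\|_{\mathcal D}$.

We may assume $\tau^+<\infty$. Let $t>\tau^+$, so that $\theta(-t)<0<\theta(t)$. Since $|\theta(M_n)|=\|r_n-r_{n+1}\|\to0$, we have $\theta(-t)<\theta(M_n)<\theta(t)$ for all large $n$. Monotonicity of $\theta$ then gives $|M_n|<t$, and (3) gives $|\langle r_n,\psi_i\rangle|\le t/\alpha$ for every $i$. Letting $n\to\infty$ and then $t\downarrow\tau^+$ proves the bound.

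If $\tau^+=0$, then $u-P_Vv$ belongs to both $V$ and $V^\perp$, so it is zero. ∎

With $\theta(t)=t$, Theorems 1 and 3 give the convergence theorem of Jones and of Mallat and Zhang for the usual MP.

## VIII. CONCLUSION AND DISCUSSION

We have proved the convergence of MP shrinkage, under the hypotheses of [9], from the one-step energy identity and one minimum over a finite set. The main estimate involves only finitely many iterations, and it shows that the residues are Cauchy because their energies are.

The argument relies on a selection constant that stays bounded away from zero, and Remark 3 shows that (6) must deteriorate as $\alpha\to0$. It therefore does not replace the finer analysis of [4], [5], [8] for selection parameters that approach zero. The best constant in (6) is not determined here.
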